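# Hardness of Stochastic Complexity for Tree Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the computation of the minimax coding regret, the normalizing term of the Stochastic Complexity, when a context tree with $\ell$ contexts is given as input. For every fixed alphabet of at least two letters, we show that it is NP-hard to approximate this regret at sample size $n=\ell^8$ within an additive error $\gamma\ell\log\ell$, where $\gamma>0$ depends only on the alphabet. This order is optimal, because the regret itself is $O(\ell\log\ell)$ at that sample size. In particular, there is no polynomial-time approximation scheme unless P = NP. The same additive error is NP-hard for the constant term determined by (Takeuchi & Barron 2014). The trees in the proof are not FSMX, and their depth is polynomial in $\ell$.**

## I. Introduction

We consider how accurately the Stochastic Complexity (SC) of a tree model [16] can be computed in polynomial time, when the context tree is part of the input.

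The SC of a string [10] is its codelength under the normalized maximum likelihood (NML) [11]. It is the sum of the negative maximized log likelihood and the minimax regret $\bar r_n(T)$. For a tree model the first term is obtained by counting, so the whole difficulty lies in the second.

For a fixed tree $T$ with $\ell$ contexts over $D+1$ letters, Takeuchi and Barron [12] obtained

$$\bar r_n(T)=\frac{D\ell}{2}\log\frac{n}{2\pi}+\log C(T)+o(1), \tag{1}$$

where $C(T)$ is the Jeffreys integral. This extended results for memoryless sources [18] and Markov chains [5], [15] to trees which do not define a finite state machine (non-FSMX trees). Their models are curved exponential families [14], [13]. Formula (1) sharpens the bound $(D\ell/2)\log n+O(\ell)$ of the Krichevsky–Trofimov (KT) mixture [8], which underlies Context Tree Weighting [17]. To use the sharper value in comparing trees, one has to evaluate it.

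For the multinomial model the minimax regret is computable in linear time [7]; see also [2]. Hardness is known for two neighboring problems: the search for a model which minimizes an NML score [6], and likelihood maximization for probabilistic automata with hidden states [1]. Neither difficulty is present when a tree is given. We know of no earlier hardness result for $\bar r_n(T)$ or $C(T)$.

We prove that, for every fixed alphabet, it is NP-hard to approximate $\log C(T)$, or $\bar r_n(T)$ at $n=\ell^8$, within $\gamma\ell\log\ell$ (Theorem 2 and Corollary 1 in Section VI). Thus the error per parameter of any efficient evaluation of (1) is unbounded in the worst case, unless P = NP. For $\bar r_n(T)$ at this sample size, the optimal error has the same order as that of the trivial estimate zero.

The proof uses deep contexts of a non-FSMX tree, whose probabilities are long products of the parameters of shallow contexts. With them we produce a cost similar to that of minimum entropy set cover [4], [3], and multiply it by a factor of order $\log\ell$.

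## II. Preliminaries

Fix $\mathcal X=\{0,1,\dots,D\}$ and $m=D+1\ge2$. Logarithms are natural. A context tree is a finite nonempty set $T\subset\mathcal X^*$ closed under taking postfixes. As an input, it is given by the list of its elements. Its contexts are the elements of

$$\partial T=\{xs:x\in\mathcal X,\ s\in T\}\setminus T.$$

Let $\ell=|\partial T|$, and let $k\le \ell$ be the maximum length of a context. At most one context is a postfix of a word $v$. We denote it by $c(v)$; it exists if $|v|\ge k$. The tree is FSMX if $sx\notin T$ for all $s\in\partial T$ and $x\in\mathcal X$.

A parameter $u$ assigns a probability vector $u_s=(u_{x|s})_{x\in\mathcal X}$ to each context. Fix any initial string of length $k$. The *past* at a given time is this string followed by the letters generated so far. When the past is $v$, the next letter has law $u_{c(v)}$. This defines $p(x^n|u)$ and the expectation $E_u$. Let $\tau_s$ be the number of letters of $x^n$ generated at $s$, and let $\hat u$ be the maximum likelihood estimate. By [11],

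$$\bar r_n(T)=\log\sum_{x^n}p(x^n|\hat u).$$

For a stationary process $\nu$, let $\nu(v)$ be the probability that the word $v$ occurs at a given position. For a strictly positive $u$, let $\mu_u$ be the stationary tree source. Let $\rho$ be the prior under which the $u_s$ are independent Dirichlet$(1/2)$ vectors. The Jeffreys integral of [12] is

$$C(T)=\int\prod_{s\in\partial T}\Big(\mu_u(s)^{D/2}\prod_{x}u_{x|s}^{-1/2}\Big)du
=e^{O(\ell)}\int\prod_{s\in\partial T}\mu_u(s)^{D/2}\rho(du). \tag{2}$$

Here and below, $e^{O(\ell)}$ is a factor whose logarithm is $O(\ell)$ in absolute value.

*Example 1:* For the binary non-FSMX tree $T=\{\lambda,0,10\}$, where $\lambda$ is the null string, the contexts are $1,00,010,110$. We have $\mu_u(110)=\mu_u(1)u_{1|1}u_{0|1}$. Hence the factor of (2) which belongs to the context $110$ favors particular values of the parameter at the context $1$. We will use this effect on a large scale.

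## III. Minimax Regret and Frequencies of Contexts

First we give a counterpart of (2) for finite $n$.

*Lemma 1:* Uniformly in $T$, $n$ and the initial string,

$$e^{\bar r_n(T)}=e^{O(\ell)}\int E_u\Big[\prod_{s\in\partial T}(\tau_s+1)^{D/2}\Big]\rho(du).$$

*Proof:* The ratio of $p(x^n|\hat u)$ to the KT mixture $\int p(x^n|u)\rho(du)$ factorizes over contexts. Let $G_a(i)=\Gamma(i+a)e^i/i^i$. The factor of a context with letter counts $(\tau_{sx})_x$ is a constant times $G_{m/2}(\tau_s)/\prod_xG_{1/2}(\tau_{sx})$. By Stirling's formula, $G_a(i)/(i+1)^{a-1/2}$ is bounded above and away from zero. So the factor is within constant multiples of $(\tau_s+1)^{D/2}$. Summing over $x^n$ gives the claim. ∎

In particular,

$$0\le\bar r_n(T)\le\frac{D\ell}{2}\log(n+1)+O(\ell). \tag{3}$$

*Definition 1:* Let $\Delta=\ell^{-3}$. A stationary process $\nu$ is *close to* $u$ if

$$|\nu(vx)-\nu(v)u_{x|c(v)}|\le\Delta$$

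for every letter $x$ and every word $v$ such that $|v|\le k$ and $c(v)$ exists.

*Lemma 2:* Let $\mathcal R\subset\partial T$. Let $\Psi$ be the supremum of $\sum_{s\in\mathcal R}\log(\nu(s)+\Delta)$ over all $\nu$ which are close to some parameter. If $\ell$ is sufficiently large and $n\ge\ell^8$, then both $\log C(T)$ and $\bar r_n(T)-(D\ell/2)\log n$ are at most $(D/2)\Psi+O(\ell)$.

*Proof:* Since $\mu_u$ is close to $u$, the first bound follows from (2).

For the second, fix $u$. Let $\nu$ be the stationary process obtained by repeating $x^n$ periodically, with a uniformly random phase. For given $v$ and $x$, the sum

$$\sum_{t=1}^n 1\{\text{the past before }x_t\text{ ends with }v\}\,\big(1\{x_t=x\}-u_{x|c(v)}\big)$$

is a martingale with increments bounded by 1. It differs from $n(\nu(vx)-\nu(v)u_{x|c(v)})$ by at most $2k\le n\Delta/2$. By Azuma's inequality, $\nu$ fails to be close to $u$ with probability at most

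$$2m^{k+2}e^{-n\Delta^2/8}\le(n+1)^{-D\ell/2},$$

where we used $n\Delta^2\ge\ell n^{1/8}$. This event contributes at most 1 to the expectation in Lemma 1.

Outside this event, $\tau_s+1\le n(\nu(s)+\Delta)$ for all $s$. So the product in Lemma 1 is at most $(2n)^{D\ell/2}e^{D\Psi/2}$. This number is at least 1, because $n\Delta\ge1$. The claim follows. ∎

## IV. Tree Models for Three-Dimensional Matching

We use the following form of the hardness of bounded three-dimensional matching [9].

*Theorem 1 (Petrank 1994):* There are constants $\epsilon\in(0,1)$ and $d$ for which the following problem is NP-hard. Given a set $\mathcal E$ of $N$ elements and a family $\mathcal A$ of three-element subsets, with each element in at most $d$ of them, distinguish between two cases.

- *Yes:* Some family of disjoint triples covers $\mathcal E$.
- *No:* Every family of disjoint triples covers at most $(1-\epsilon)N$ elements.

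We may assume that each element lies in some triple, so that $N/3\le|\mathcal A|\le dN/3$. By taking disjoint copies, we may also assume that $N$ is large.

The idea of the reduction is as follows. Each triple receives a ladder of $L$ contexts, at which the letter 1 leads up and 0 leads down. Each element has many contexts which are frequent only if the source climbs the ladder of a triple containing it. Each triple has many contexts which are frequent only if its ladder is easy to descend. The conflict costs least when every ladder that is climbed serves three elements. A long word $H$ makes shortcuts into the ladders expensive.

Fix a power $b$ of $m$ with $b\ge90/\epsilon$, and a large integer $R$ to be chosen in Section VI. Put

$$L=R\lceil\log N\rceil,\qquad K=(3b)^L,\qquad Q=\lceil\log^2N\rceil .$$

Let $g$ be the least integer with $m^g\ge N$. Let $h$ be the least integer with

$$M\stackrel{\rm def}{=}m^{g+h}\ge K^3N^{11},$$

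and define $h'$ by $m^{h'}=bM$. Then $g,h,h'=O(L)=o(Q)$, and

$$\log K\ge L(\log b+1). \tag{4}$$

From now on, constants in $O(\cdot)$ depend on $D,\epsilon,d,b$, but not on $R$. We assume that $N$ is sufficiently large given $R$.

Give a *name* to each pair $(A,t)$ with $A\in\mathcal A$ and $1\le t\le L$, to each $j\in\mathcal E$, and to one extra symbol $*$. The names are written $[A,t]$, $[j]$ and $[*]$. They are distinct binary words of the form $1^Q0w1$, with a common length $|w|=O(\log N)$. The names $[A,t]$ with $t\ge2$ and the names $[j]$ are called *guarded*. We define the following words.

1) The *gates* are the words $[A,t]1$.

2) The *links* are

$$\begin{aligned}
&[A,t-1]\,11\,[A,t] &&(2\le t\le L),\\
&[A,t+1]\,10\,[A,t] &&(2\le t<L),\\
&[A,L]\,11\,y\,[j] &&(j\in A,\ y\in\mathcal X^g).
\end{aligned}$$

3) A *false entry* is a word $xw$, with $x\in\mathcal X$, such that $w$ is a proper postfix of a link, $w$ ends with a guarded name, and $xw$ is not a postfix of any link. Let $\Sigma$ be the set of false entries. A past which ends with a guarded name ends with exactly one link or false entry. Note that $0[A,L]\in\Sigma$.

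4) Order $\Sigma$ arbitrarily and form the concatenations

$$H=0\prod_{\sigma\in\Sigma}(\sigma0)^K,\qquad P_A=[A,L]10\,[A,L-1]10\cdots[A,1]10 .$$

The *down scripts* are the words $HP_A$. The *up scripts* are

$$[A,1]11\,[A,2]11\cdots[A,L]11\,y\,[j]\,1\qquad(j\in A,\ y\in\mathcal X^g).$$

5) The *keys* are of three kinds.

- (K1) $0^Qw$, where $w$ is a proper prefix of $1y'[*]$ for some $y'\in\mathcal X^{h'}$.
- (K2) $[*]w$, where $w$ is a proper prefix of a script and ends with neither a guarded name nor a gate.
- (K3) $[j]1z$, where $|z|<h$.

6) The set $\mathcal R$ consists of the words

$$y\,[j]\,1\,z\quad(y\in\mathcal X^g,\ z\in\mathcal X^h)\qquad\text{and}\qquad y'\,[*]\,HP_A\quad(y'\in\mathcal X^{h'}).$$

There are $M$ of them for each element $j$, and $bM$ for each triple $A$.

Let $T$ be the set of all proper postfixes of the gates, links, keys and words of $\mathcal R$. Since $R$ is a constant, $T$ can be listed in time polynomial in $N$.

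*Lemma 3:*

(a) All gates, links, false entries, keys and words of $\mathcal R$ are contexts. No element of $T$ contains $0^Q$.

(b) We have $k\le KN^3$, and the contexts outside $\mathcal R$ have total length $O(MQ^3)$. Consequently $MN\le\ell=O(MN)$, $k^3\le\ell$, and

$$\sum_{s\in\partial T\setminus\mathcal R}(|s|+2)\log\ell=o(\ell). \tag{5}$$

*Proof:* An occurrence of a name requires the pattern $1^Q0$. The pieces which we inserted between names have length $o(Q)$, so they create no further name.

Consider a false entry $xw$. If $w$ contains the zero which follows the initial run of its link, then $w$ contains fewer than $Q$ ones of that run, and $x\ne1$. Otherwise $xw$ consists of $o(Q)$ letters and the final name. In both cases the only name in $0xw$ is the final one. Hence names occur only where they are displayed, or at the ends of the false entries in $H$. Likewise, $0^Q$ occurs only at the start of the keys (K1).

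For (a), we check that none of the words defining $T$ is a proper postfix of another.

- Only links end with a guarded name, and links ending with the same name have equal length. This also shows that false entries are contexts.
- Only a gate ends with a gate.
- The word $0^Q$ occurs only as a prefix of (K1).
- The name $[*]$ occurs only in (K2) and in the words $y'[*]HP_A$, once in each. It is followed by a proper prefix of a script in the former and by a whole script in the latter. No script is a proper prefix of another, and the words $y'[*]HP_A$ have equal length.
- The word $[j]1$ occurs only in (K3) and in the words $y[j]1z$, once in each. It is followed by fewer than $h$ letters in the former and by exactly $h$ in the latter. The words $y[j]1z$ have equal length.

For (b), there are $O(N^2)$ links, of length $O(Q)$. Hence $|H|=O(KN^2Q^2)$ and $k\le KN^3$. A context outside $\mathcal R$ extends by one letter a proper postfix of a gate, a link, a key, a word $[j]1z$ with $|z|=h$, or a word $[*]HP_A$. The total length of such contexts is:

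- $O(N^2Q^2)$ for gates and links;
- $O(MQ^3)$ for (K1);
- $O(N^2k^3)=O(M)$ for (K2) and the words $[*]HP_A$, as there are $O(N^2)$ scripts;
- $O(Nm^hQ^2)=O(MQ^2)$ for the words $[j]1z$ with $|z|\le h$.

The remaining claims follow from $|\mathcal R|=M(N+b|\mathcal A|)$ and $\log\ell=O(L)$. ∎

*Remark 1:* The gate $[A,1]1$ is a context, while $[A,1]10\in T$. Hence $T$ is not FSMX.

## V. Frequencies in the Two Cases

Define the reference value

$$F=-|\mathcal R|\log M-2bM|\mathcal A|\log K+MNL\Big(\log\frac3b-1\Big).$$

By Lemma 3(a), once the past ends with $0^Q$, no later context depends on earlier letters. The stretches between successive times at which the past ends with $0^Q$ are therefore independent and identically distributed. We call them *cycles*.

*Lemma 4:* For a Yes instance, there are numbers $\xi_s\ge\ell^{-2}$ $(s\in\mathcal R)$ with

$$\sum_{s\in\mathcal R}\log\xi_s\ge F-\frac{\epsilon}{30}MNL-O(MN\log N), \tag{6}$$

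and a set $\mathcal U_0$ of parameters with $\rho(\mathcal U_0)\ge e^{-O(\ell)}$, such that the following hold for every $u\in\mathcal U_0$.

- All $u_{x|s}$ are at least $1/\ell$.
- From any past, the expected time to reach $0^Q$ is at most $4k$.
- The mean length of a cycle is at most $N$.
- A cycle visits $s\in\mathcal R$ with probability at least $\xi_s$.

*Proof:* Fix an exact cover. Let $\theta_A=3/b$ for its triples, and $\theta_A=0$ for the others. Let $\delta=1/(2K|\mathcal A|)$.

Choose a random script as follows. With probability $1/k$, take $HP_A$ with $A$ uniform. Otherwise take an up script, with $j$ and $y$ uniform and with $A$ the triple of the cover which contains $j$.

Define a parameter $u^\circ$, with arbitrary values on $\mathcal R$, by the following rules.

- At (K1), continue the word $1y'[*]$, with $y'$ uniform.
- At a key $[*]w$, use the conditional law of the next letter of the random script given the prefix $w$. If $w$ has probability zero, continue any script with that prefix.
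- At (K3), generate a uniform letter.
- At a link, generate 1.
- At a gate $[A,t]1$, generate 1 with probability $\theta_A$, and 0 otherwise.
- At a false entry $0[A,L]$, generate 1 with probability $\delta$, and 0 otherwise.
- At every other context outside $\mathcal R$, generate 0.

Call a past *active* if it ends with a key (K1), or with $[*]$ followed by a proper prefix of a script. From an active past, the source proceeds to a script and follows it, until the script ends or is left at a gate or a false entry.

At an inactive past, a nonzero letter can be generated only if a name ended at most $h+1$ letters earlier. Names end with 1, and the ends of two names are more than $Q$ apart. So no new name is completed, and $0^Q$ is reached within $h+2+Q$ steps.

Thus $u^\circ$ reaches $0^Q$ from any past within $2k$ steps. Its mean cycle length is $O(LQ)$, because down scripts are started with probability $1/k$.

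Scripts branch only at keys. Hence the probability of completing a script is the probability of choosing it, times the probabilities of its letters at gates, links and false entries. A cycle visits $y[j]1z$ with probability

$$\Big(1-\frac1k\Big)\frac{(3/b)^L}{NM},$$

and visits $y'[*]HP_A$ with probability

$$\frac{1}{bM}\cdot\frac{1}{k|\mathcal A|}\cdot(1-\delta)^{K|\mathcal A|}\,\delta\,(1-\theta_A)^L .$$

These are at least $2\xi_s$, where we define, respectively,

$$\xi_s=\frac{(3/b)^L}{MN^2}\qquad\text{and}\qquad\xi_s=\frac{(1-\theta_A)^L}{MK^2N^6}.$$

Both values are at least $1/(MK^3N^6)\ge\ell^{-2}$. The cover has $N/3$ triples, and

$$\frac b3\log\Big(1-\frac3b\Big)\ge-1-\frac3b\ge-1-\frac{\epsilon}{30}.$$

This gives (6).

Let $\mathcal U_0$ consist of the $u$ which satisfy, for all $x$,

$$u_{x|s}\ge\frac1{2m}\quad(s\in\mathcal R),\qquad u_{x|s}\ge\Big(1-\frac{2m}{\ell}\Big)u^\circ_{x|s}+\frac1\ell\quad(s\notin\mathcal R).$$

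The first condition has constant prior probability. The second defines a simplex of side $m/\ell$, whose prior probability is at least a constant times $\ell^{-D}$. By (5), $\rho(\mathcal U_0)\ge e^{-O(\ell)}$.

Given $u\in\mathcal U_0$, take $u^\circ=u$ on $\mathcal R$. We can run $u$ by following $u^\circ$, except at exceptional steps which occur independently with probability $2m/\ell$. The probability of an exceptional step among $2k$ steps is at most $4mk/\ell=o(1/k)$. Hence the expected time to reach $0^Q$ is at most $4k$, the mean cycle length increases by $o(1)$, and the visiting probabilities above decrease by at most a factor of 2. ∎

*Lemma 5:* For a No instance, the quantity $\Psi$ of Lemma 2 satisfies

$$\Psi\le F-\frac{11\epsilon}{30}MNL+O(MN\log N).$$

*Proof:* Let $\nu$ be close to $u$. The numbers $k\Delta$, $bM\Delta$ and $|\Sigma|\Delta$ are all at most $\ell^{-2}\le K^{-6}$. Put

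$$e_j=\nu([j]1)+M\Delta,\qquad p_A=\nu([*]HP_A)+bM\Delta,$$

$$\Phi=\sum_{j\in\mathcal E}\log e_j+b\sum_{A\in\mathcal A}\log(K^2p_A).$$

By the arithmetic-geometric mean inequality, applied to the words of $\mathcal R$ for each element and for each triple,

$$\sum_{s\in\mathcal R}\log(\nu(s)+\Delta)\le-|\mathcal R|\log M-2bM|\mathcal A|\log K+M\Phi .$$

Since $3/b\le\epsilon/30$, it suffices to prove

$$\Phi\le NL\Big(\log\frac3b-1+\frac3b-\frac{2\epsilon}{5}\Big)+O(N\log N). \tag{7}$$

*Step 1 (false entries are rarely passed).* Let

$$\delta_0=\max_{\sigma\in\Sigma}u_{1|\sigma},\qquad\Pi_A=\prod_{t=1}^Lu_{0|[A,t]1}.$$

Read the word $[*]HP_A$ from left to right. Apply Definition 1 at its false entries and gates, and $\nu(vx)\le\nu(v)$ at its other letters. We obtain

$$\nu([*]H)\le(1-\delta_0)^K+k\Delta,\qquad\nu([*]HP_A)\le\nu([*]H)\,\delta_0\Pi_A+k\Delta. \tag{8}$$

Suppose that $\delta_0\ge N/K$. Then $p_A\le e^{-N}+2K^{-6}\le K^{-3}$ for all $A$. Since $e_j\le2$ and $b|\mathcal A|\ge N$, (4) gives

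$$\Phi\le N\log2-NL(\log b+1),$$

which implies (7).

Assume from now on that $\delta_0<N/K$. As $[*]$ occurs only once in $[*]H$, two occurrences of $[*]H$ are at least $|H|\ge K$ apart. Hence $\nu([*]H)\le1/K$, and (8) gives

$$K^2p_A\le2N\max\{\Pi_A,1/K\}. \tag{9}$$

False entries are distinct contexts, so their probabilities sum to at most 1. Therefore

$$\beta\stackrel{\rm def}{=}\sum_{\sigma\in\Sigma}\nu(\sigma1)\le\delta_0+|\Sigma|\Delta\le\frac{2N}{K}.$$

*Step 2 (the flow through one ladder).* Fix $A$, and write

$$f_t^+=\nu([A,t]11),\quad f_t^-=\nu([A,t]10),\quad q_t=u_{1|[A,t]1},\quad\bar q_t=u_{0|[A,t]1}.$$

Put $f_0^+=1$ and $f_{L+1}^-=0$. We claim that

$$\Pi_A\ge\frac1K\ \text{ and }\ f_L^+\ge\frac{N^2}{K}\quad\Longrightarrow\quad f_L^+\le4\prod_{t=1}^L\frac{q_t}{\bar q_t}. \tag{10}$$

For $t\ge2$, every occurrence of $[A,t]$ ends a link or a false entry. By stationarity,

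$$f_t^++f_t^-\le\nu([A,t]1)\le f_{t-1}^++f_{t+1}^-+\beta .$$

Summing these inequalities from $t$ to $L$, we have

$$f_{t-1}^+-f_t^-\ge f_L^+-L\beta\ge\frac1K\qquad(2\le t\le L).$$

Thus $f_t^+\ge1/K$ and $f_t^-\le f_{t-1}^+$ for all $1\le t\le L$. Definition 1 at the gate gives

$$\bar q_tf_t^+\le q_tf_t^-+\Delta\le q_tf_{t-1}^++\Delta .$$

Since $\bar q_t\ge\Pi_A\ge1/K$, we have $\Delta\le\bar q_tf_t^+/L$. Hence

$$(1-1/L)\,\bar q_tf_t^+\le q_tf_{t-1}^+ .$$

Multiplying over $t$ proves (10).

*Step 3 (assigning elements to triples).* Assign each $j$ to a triple $A\ni j$ which maximizes $\nu([A,L]11)$. Let $l_A\le3$ be the number of elements assigned to $A$. Every occurrence of $[j]$ ends a link or a false entry. So, in the notation of Step 2, each $j$ assigned to $A$ satisfies

$$e_j\le d\,f_L^++3N/K. \tag{11}$$

We show that, with $l=l_A$ and $0\log0=0$,

$$\sum_{j\text{ assigned to }A}\log e_j+b\log(K^2p_A)\le lL\Big(\log\frac lb-1+\frac3b\Big)+O(\log N). \tag{12}$$

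If $\Pi_A<1/K$, the left side is at most $-b\log K+O(\log N)$, by (9) and $e_j\le2$. If $f_L^+<N^2/K$, it is at most $-l\log K+O(\log N)$, by (9) and (11). In both cases (12) follows from (4).

In the remaining case, (9), (10) and (11) bound the left side by

$$\sum_{t=1}^L\big(l\log q_t+(b-l)\log\bar q_t\big)+O(\log N).$$

As $q_t+\bar q_t\le1$, each summand is at most

$$l\log\frac lb+(b-l)\log\Big(1-\frac lb\Big)\le l\Big(\log\frac lb-1+\frac3b\Big).$$

This proves (12).

The triples with $l_A=3$ are disjoint. So at least $\epsilon N$ elements are assigned to triples with $l_A\le2$. Since $\log(3/2)>2/5$,

$$\sum_Al_A\log l_A\le N\Big(\log3-\frac{2\epsilon}{5}\Big).$$

Summing (12) over $A$ and using $\sum_Al_A=N$, we obtain (7). ∎

## VI. Hardness of the Stochastic Complexity

We now combine the two cases.

*Theorem 2:* Fix $D\ge1$. There are a constant $\gamma>0$ and a polynomial-time algorithm which maps each instance of Theorem 1 to an integer $V$ and a non-FSMX context tree $T$ with $k\le\ell^{1/3}$, such that the following holds. Let $X$ be either $\log C(T)$, or

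$$\bar r_n(T)-\frac{D\ell}{2}\log n$$

for any $n\ge\ell^8$ and any initial string. Then

$$X>V+\gamma\ell\log\ell\ \ \text{for Yes instances},\qquad X<V-\gamma\ell\log\ell\ \ \text{for No instances}.$$

*Proof:* Take the tree of Section IV. For a No instance, Lemmas 2 and 5 give

$$X\le\frac D2\Big(F-\frac{11\epsilon}{30}MNL\Big)+O(MN\log N). \tag{13}$$

For a Yes instance, we show

$$X\ge\frac D2\Big(F-\frac{\epsilon}{30}MNL\Big)-O(MN\log N). \tag{14}$$

Fix $u\in\mathcal U_0$. By the renewal-reward theorem, $\mu_u(s)\ge\xi_s/N$ for $s\in\mathcal R$. For every context, $\mu_u(s)\ge\ell^{-|s|}$. Restricting the integral in (2) to $\mathcal U_0$ and using (5) and (6), we obtain (14) for $X=\log C(T)$.

Next let $n\ge\ell^8$. We use Chebyshev's inequality in the following form: a binomial variable with mean $a$ is less than $a/2$ with probability at most $4/a$.

Let $B=\lfloor n/(8N)\rfloor$. The time needed to reach $0^Q$ and then complete $B$ cycles has mean at most $4k+n/8\le n/4$. So it is at most $n$ with probability at least $3/4$. We have $B\xi_s\ge\ell^5$. Hence, except with probability $4\ell^{-4}$, each $s\in\mathcal R$ is visited in at least $B\xi_s/2$ of these cycles.

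For the other contexts, cut $x^n$ into $\lfloor n/(k+1)\rfloor$ segments of length $k+1$. Given its past, a segment begins with $s$ with probability at least $\ell^{-|s|}$. So $\tau_s$ stochastically dominates a binomial variable with mean

$$a_s=\lfloor n/(k+1)\rfloor\,\ell^{-|s|}.$$

With probability at least $7/8$, all these contexts satisfy $\tau_s+1\ge a_s/(32\ell)$. Indeed, this is trivial if $a_s\le32\ell$, and fails with probability at most $1/(8\ell)$ otherwise.

Therefore, with probability at least $1/2$,

$$\tau_s\ge\frac{n\xi_s}{32N}\quad(s\in\mathcal R),\qquad\tau_s+1\ge n\,\ell^{-|s|-2}\quad(s\notin\mathcal R).$$

Restricting the integral in Lemma 1 to $\mathcal U_0$ and using (5) and (6), we obtain (14) for the regret.

The constants in (13) and (14) do not depend on $R$, and $L\ge R\log N$. Choose $R$ so that both error terms are at most $(D/2)(\epsilon/15)MNL$. Then

$$X\ge\frac D2\Big(F-\frac{\epsilon}{10}MNL\Big)\ \ \text{(Yes)},\qquad X\le\frac D2\Big(F-\frac{3\epsilon}{10}MNL\Big)\ \ \text{(No)}.$$

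Let $V$ be an integer within distance 1 of $(D/2)(F-\epsilon MNL/5)$. Since $\ell=O(MN)$ and $\log\ell=O(L)$, the margin on each side exceeds $\gamma\ell\log\ell$ for a constant $\gamma>0$. ∎

*Corollary 1:* Fix $D\ge1$. There is a constant $\gamma'>0$ such that each of the following tasks is NP-hard, given a context tree $T$ and $n=\ell^8$.

(a) Approximate $\log C(T)$ within $\gamma\ell\log\ell$.

(b) Approximate $\bar r_n(T)$, or the SC of a given string $x^n$, within $\gamma\ell\log\ell$.

(c) Approximate $\bar r_n(T)$ within a factor of $1+\gamma'$.

On the other hand, an additive error $O(\ell\log\ell)$ in (b) is achievable in polynomial time for every tree.

*Proof:* Claims (a) and (b) follow from Theorem 2, since $\log p(x^n|\hat u)$ is easily computed. By (3), $0\le\bar r_n(T)=O(\ell\log\ell)$ at $n=\ell^8$. This gives (c) for a sufficiently small $\gamma'$. It also gives the last claim, by using zero as the estimate of $\bar r_n(T)$. ∎

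## VII. Discussion

Formula (1) determines the minimax regret of each fixed tree up to $o(1)$. By Corollary 1, unless P = NP, its constant term cannot be replaced by any expression computable in polynomial time, even if an error of $o(\log\ell)$ per context is allowed. Theorem 2 holds for all $n\ge\ell^8$, so the difficulty is already present at polynomial sample sizes and persists in the limit.

The proof depends on the failure of the FSMX property. In an FSMX model, the possible stationary probabilities of the contexts form a convex set, so maximizing the sum of their logarithms is a concave problem. In our trees, the source forgets at a gate how it arrived there, although a later context records the whole path. The probability of that context then contains the product $\Pi_A$, and the problem is no longer concave.

The result has three limitations. First, we have shown that the order $\ell\log\ell$ is optimal only for the regret at a polynomial sample size; for $\log C(T)$ we prove only the lower bound. Second, Theorem 2 says nothing about FSMX trees or trees of logarithmic depth. Third, it concerns the value of the minimax regret. Unless P = NP, it rules out an efficient construction of a code together with a valid regret bound within $\gamma\ell\log\ell$ of that value, but it does not rule out an efficient code whose near-optimality cannot be certified.
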